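# On the Sample Complexity of Hierarchical Mini-batch Transport: Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch of Mini-batches Optimal Transport (BoMb-OT) draws $k$ mini-batches of size $m$ from each of two data sets of size $n$, and then solves a transport problem between the two collections. Its existing statistical guarantee requires all possible mini-batches and deteriorates polynomially in $m$ for $p>1$. We give matching upper and lower bounds on the error, jointly in $n$, $m$ and $k$, in dimension $N\ge3$. For the ground metric $W_p$, the known factor $m^{1-1/p}$ is replaced by the optimal factor $\min(m,n)^{(1/N-1/(2p))_+}$, and we find the exact order of the error caused by finite $k$. A logarithmic gap remains only at $p=N/2$. For sliced ground metrics, we show that the previously stated parametric rate is false. We determine the correct rate for $SW_1$ and arbitrary measures, and for $SW_p$ with $p\le2$ when the densities are bounded above and below. In these cases, with all mini-batches, the parametric rate holds exactly when $m\gtrsim n^{1-1/N}$.

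## 1. Introduction

Optimal transport (OT) is a standard way of comparing probability measures (Villani, 2009). It is expensive on large data sets, and its empirical version converges slowly in high dimension (Dudley, 1969; Fournier & Guillin, 2015; Weed & Bach, 2019). Two common remedies are to project the measures onto lines (Bonneel et al., 2015) and to work with mini-batches. The usual mini-batch scheme, m-OT, averages the transport cost over independent pairs of mini-batches. Its statistical properties were studied by Fatras et al. (2020; 2021), and its large-batch bias by Boïté et al. (2026). However, its population version is not a metric.

Nguyen et al. (2022) replaced the average by an optimal coupling of mini-batches. The population version of the resulting loss, the BoMb-OT, is a metric. Their approximation theorem assumes that every possible mini-batch is used. It states an error $\mathcal O_P(m^{1-1/p}n^{-1/N})$ for the ground metric $W_p$, and $\mathcal O_P(m^{1-1/p}n^{-1/2})$ for the sliced metric $SW_p$.

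The closest later work concerns transport between laws of random measures. Catalano & Lavenant (2024) showed that its empirical rate can be slower than every polynomial. Their Corollary 3.6 also identifies the population BoMb-OT with $W_1$ when the ground metric is $W_1$; see also Hauray & Mischler (2014). Huang et al. (2026) studied Wasserstein rates for empirical laws of point processes. To our knowledge, no previous result gives the order of the BoMb-OT error uniformly in $(n,m,k)$.

**Contribution:** We prove three kinds of results.

1. For $W_p$, we find the optimal dependence on the mini-batch size. For $W_2$, the factor $m^{1/2}$ becomes at most $m^{1/12}$ when $N=3$ and $\log(2m)$ when $N=4$, and it disappears when $N\ge5$.

2. For $SW_p$, we show that the curse of dimensionality persists for every fixed $m$, and we quantify how a growing $m$ removes it. There are three regimes, separated by $m=n^{1/N}$ and $m=n^{1-1/N}$.

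3. For both ground metrics, we drop the assumption that all mini-batches are used. Our upper and lower bounds hold for every $k\ge1$, with constants independent of $n$, $m$ and $k$.

**Organization:** Section 2 recalls the BoMb-OT and its existing guarantee. Section 3 states and discusses the new rates, and Section 4 concludes. All proofs are in the supplement.

**Notation:** Throughout, $N\ge3$ and $\mathcal X=[0,1]^N$. We write $\mathcal P$ for the probability measures on $\mathcal X$ and $\lambda$ for the uniform one. For $B\geq 1$, the class $\mathcal P_B$ consists of the measures with a density between $1/B$ and $B$. For $x\in\mathcal X^m$, let $P_x=\frac1m\sum_i\delta_{x_i}$. The total variation norm and the $\ell^1$ norm are both written $\|\cdot\|_1$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $N$, $p$ and, where relevant, $B$.

## 2. Background on hierarchical mini-batch optimal transport

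### 2.1 Ground metrics

For $p\ge1$, let
$$W_p^p(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int|x-y|^p\,\mathrm d\pi,\qquad SW_p^p(\alpha,\beta)=\int W_p^p(\alpha_\theta,\beta_\theta)\,\mathrm d\sigma(\theta).$$
Here $\Pi$ is the set of couplings, $\sigma$ is the uniform probability on the unit sphere, and $\alpha_\theta$ is the image of $\alpha$ under $x\mapsto\theta\cdot x$. Both metrics increase with $p$, and $SW_p\le W_p$.

### 2.2 The BoMb-OT and its approximation error

Let $d\in\{W_p,SW_p\}$. For laws $L,L'$ on $\mathcal X^m$, put
$$\mathcal W_d(L,L')=\min_{\gamma\in\Pi(L,L')}\int d(P_x,P_y)\,\mathrm d\gamma(x,y).$$
Let $L_k(\alpha)$ be the empirical law of $k$ independent draws from $\alpha^{\otimes m}$, and let $L_\infty(\alpha)=\alpha^{\otimes m}$.

**Definition 2.1 (Nguyen et al., 2022).** Let $\mu_n,\nu_n$ be the empirical measures of independent i.i.d. samples of size $n$ from $\mu,\nu$. The *BoMb-OT loss* and the *population BoMb-OT* are
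$$\widehat{\mathcal D}_d^{k,m}(\mu_n,\nu_n)=\mathcal W_d\big(L_k(\mu_n),L_k(\nu_n)\big),\qquad \mathcal D_d^m(\mu,\nu)=\mathcal W_d(\mu^{\otimes m},\nu^{\otimes m}),$$
where the two lists of mini-batches are independent given the data.

The value $k=\infty$ corresponds to using all mini-batches. We study
$$R_d(\mu,\nu)=\mathbb E\big|\widehat{\mathcal D}_d^{k,m}(\mu_n,\nu_n)-\mathcal D_d^m(\mu,\nu)\big|.$$

**Issues of the existing guarantee:** First, there are $n^m$ mini-batches, so the existing theorem does not cover the loss that is computed in practice. Second, its proof uses $\mathcal D^m_{W_p}\le m^{1-1/p}W_1$, which ignores concentration within a mini-batch. Third, that argument does not transfer to $SW_p$, since the couplings in $SW_p$ depend on the direction. For example, $SW_p(\delta_x,\delta_y)$ is a constant multiple of $|x-y|$, so $\mathcal D^1_{SW_p}$ is a multiple of $W_1$.

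## 3. Sharp approximation rates of the BoMb-OT

The number of mini-batches enters through
$$\ell=1+\log k,\qquad S=m\,k^{1/m},\qquad M=m\,(e^{\ell/m}-1).$$
We have $1\le M\le eS$. Moreover, $M\asymp\ell$ if $\ell\lesssim m$, and $M\asymp S$ if $\ell\gtrsim m$. All three quantities are infinite when $k=\infty$.

### 3.1 Wasserstein ground metric

**Theorem 3.1 (Rate for $W_p$).** Let $p\ge1$ and $a=\big(\frac1N-\frac1{2p}\big)_+$. If $p\ne N/2$, then for all $n,m\ge1$ and $1\le k\le\infty$,
$$\sup_{\mu,\nu\in\mathcal P}R_{W_p}(\mu,\nu)\ \asymp\ \underbrace{\frac{(m\wedge n)^a}{n^{1/N}}}_{T_1}+\underbrace{\frac{(1+m/\ell)^a}{m^{1/N}\,k^{1/(mN)}}}_{T_2}.$$
If $p=N/2$, the lower bound is unchanged and the upper bound holds with an additional factor $\log(2m)$.

The proof is in Appendices A.2 and A.4. By scaling, the upper bound extends to every compact subset of $\mathbb R^N$. With $k=\infty$, it improves the exponent of $m$ in Nguyen et al. (2022) for every $p>1$.

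**Choosing $k$ and $m$:** Suppose that $p<N/2$. A finite number of mini-batches attains the rate $n^{-1/N}$ if and only if $k^{1/m}\gtrsim n/m$. As long as $\log k\lesssim m$, the worst-case error has the same order as with a single mini-batch.

### 3.2 Sliced Wasserstein ground metric

Define $\omega(h)=\min\{h,\sqrt{h/m}\}$.

**Theorem 3.2 (Rate for $SW_p$).** For $n,m\ge1$ and $1\le k\le\infty$, let
$$T=n^{-1/2}+\omega\big((n\wedge M)^{-1/N}\big).$$

(i) For every $p\ge1$, we have $R_{SW_p}(\lambda,\lambda)\gtrsim T$.

(ii) For all $\mu,\nu\in\mathcal P$, we have $R_{SW_1}(\mu,\nu)\lesssim T$.

(iii) For $1\le p\le2$ and all $\mu,\nu\in\mathcal P_B$, we have $R_{SW_p}(\mu,\nu)\lesssim T$.

The proof is in Appendices A.3 and A.4. With all mini-batches, the worst-case error in (ii) and (iii) has the following order.

| Mini-batch size | Error |
|---|---|
| $m\le n^{1/N}$ | $n^{-1/N}$ |
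| $n^{1/N}\le m\le n^{1-1/N}$ | $m^{-1/2}\,n^{-1/(2N)}$ |
| $m\ge n^{1-1/N}$ | $n^{-1/2}$ |

In the practical range $\log k\le m\le n$, its order is $n^{-1/2}+m^{-1/2}(1+\log k)^{-1/(2N)}$.

**Corollary 3.3 (Fixed mini-batch size).** Fix $m\ge1$ and $p\ge1$, and allow constants to depend on $m$. For both $d=W_p$ and $d=SW_p$,
$$\sup_{\mu,\nu\in\mathcal P}R_d(\mu,\nu)\asymp n^{-1/N}+k^{-1/(mN)}.$$
Moreover, if $\mu=\nu=\lambda$, there is $c>0$ such that $\mathbb P\big(\widehat{\mathcal D}^{\infty,m}_{SW_p}(\mu_n,\nu_n)\ge cn^{-1/N}\big)\ge c$ for all $n$.

The proof is in Appendix A.5. In particular, the bound $\mathcal O_P(m^{1-1/p}n^{-1/2})$ of Nguyen et al. (2022) fails for every fixed $m$.

**Connection to laws of random measures:** The counting argument of Lemma A.5 applies to any list of $k$ mini-batches. With $m=\lceil\ell\rceil$, it gives $\mathcal W_{W_1}(L_k(\lambda),\lambda^{\otimes m})\gtrsim\ell^{-1/N}$. Hence the uniform bound $\log\log k/\log k$ displayed in Theorem 4.1 of the arXiv version of Catalano & Lavenant (2024) needs a dimension-dependent exponent. Their conclusion that the rate is slower than polynomial is unaffected.

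## 4. Conclusion

We have determined how the sample size, the mini-batch size and the number of mini-batches jointly control the error of the BoMb-OT. The Wasserstein ground metric tolerates much larger mini-batches than was known, whereas the sliced metric needs large mini-batches to escape the curse of dimensionality. Our lower bounds concern the BoMb-OT loss itself, not arbitrary estimators. We do not settle the dimensions $N\le2$ or the logarithm at $p=N/2$. For $SW_p$, the optimal dependence on $m$ outside the cases of Theorem 3.2(ii) and (iii) is also left open.

---

# Supplement

Appendix A.1 collects common tools. The upper bounds are proved in A.2 and A.3, the lower bounds in A.4, and the corollary in A.5.

Several ingredients adapt classical ideas. Multiscale partitions come from Dudley (1969), Dereich et al. (2013), Boissard & Le Gouic (2014) and Weed & Bach (2019). Weighted norms of distribution functions are used as in Bobkov & Ledoux (2019). The Fourier step in Lemma A.6 follows the approach of discrepancy theory (Beck & Chen, 1987), and Lemma A.5 is a form of Shannon's lower bound in rate–distortion theory.

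## A. Proofs

### A.1 Common tools

The quantity $\mathcal W_d$ is a 1-Wasserstein distance over the compact metric space $(\{P_x\},d)$. It is therefore jointly convex and satisfies the triangle inequality. By duality, it equals $\sup_f(L-L')f$ over *1-Lipschitz* $f$, meaning $|f(x)-f(y)|\le d(P_x,P_y)$. Product couplings and Jensen's inequality give
$$\mathcal D^m_{SW_p}\le\mathcal D^m_{W_p}\le W_p.\tag{1}$$

**Splitting the error:** Put
$$\mathcal E_1(\mu)=\mathbb E\,\mathcal D_d^m(\mu_n,\mu),\qquad \mathcal E_2(\mu)=\mathbb E\,\mathcal W_d(L_k(\mu),\mu^{\otimes m}).$$
Given the data, couple each mini-batch from $\mu_n^{\otimes m}$ optimally, and independently of the others, with one from $\mu^{\otimes m}$. Doing the same for $\nu$, the triangle inequality gives
$$R_d(\mu,\nu)\le\mathcal E_1(\mu)+\mathcal E_2(\mu)+\mathcal E_1(\nu)+\mathcal E_2(\nu).\tag{2}$$
Since $\mathcal E_2=0$ for $k=\infty$, we take $k$ finite when estimating it.

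**Dyadic cubes:** Let $\mathcal Q_j$ be the dyadic partition of $\mathcal X$ into $K_j=2^{jN}$ cubes of side $h_j=2^{-j}$. We use the standard bound (Fournier & Guillin, 2015; Weed & Bach, 2019, Proposition 1)
$$W_p^p(\alpha,\beta)\lesssim\sum_{j\ge1}h_j^p\sum_{Q\in\mathcal Q_j}|\alpha(Q)-\beta(Q)|.\tag{3}$$

Fix $\mu$ and discard the $\mu$-null cubes. Define
$$\alpha^j=\sum_{Q\in\mathcal Q_j}\alpha(Q)\,\mu(\cdot\mid Q),\qquad \chi_j^2=\sum_{Q\in\mathcal Q_j}\frac{(\mu_n(Q)-\mu(Q))^2}{\mu(Q)}.$$
Then $\alpha^0=\mu$ and $\mathbb E\chi_j^2\le K_j/n$. By Cauchy–Schwarz, $\|\mu_n^j-\mu_n^{j-1}\|_1\le2\chi_j$.

If $\alpha$ and $\beta$ give equal mass to each cube of $\mathcal Q_j$, their *local coupling* leaves $\alpha\wedge\beta$ in place and couples the remainders independently within each cube. It shows that $W_p(\alpha,\beta)\lesssim h_j\|\alpha-\beta\|_1^{1/p}$.

**Partitions of the mini-batches:** Let $X\sim\mu^{\otimes m}$, and let $\mathcal A$ be a finite Borel partition of $\mathcal X^m$. An *$\mathcal A$-copy* of $X$ is a conditionally independent copy of $X$ given its cell.

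**Lemma A.1.** Let $\mathcal A_0,\dots,\mathcal A_J$ be successively finer partitions, with $\mathcal A_0$ trivial. Let $\xi_j=d(P_X,P_{X'})$ for an $\mathcal A_j$-copy $X'$. Then
$$\mathcal E_2(\mu)\le\mathbb E\xi_J+\sum_{j=1}^J\sqrt{|\mathcal A_j|/k}\;\|\xi_{j-1}\|_{L^2}.$$

*Proof.* Write $L=\mu^{\otimes m}$, $L_k=L_k(\mu)$, $u_j(x)=\mathbb E[\xi_j\mid X=x]$ and $\bar u_j=\mathbb E[u_{j-1}\mid\mathcal A_j]$. Let $f$ be 1-Lipschitz and $f_j=\mathbb E[f\mid\mathcal A_j]$. Then $|f-f_j|\le u_j$, and hence $|f_j-f_{j-1}|\le\bar u_j$. Since $L(f-f_J)=0$,
$$(L_k-L)f\le L_k(u_J)+\sum_{j=1}^J\sum_{A\in\mathcal A_j}|L_k(A)-L(A)|\,\bar u_j(A).$$
The right side does not depend on $f$. Take expectations, use $\mathbb E|L_k(A)-L(A)|\le\sqrt{L(A)/k}$, and apply Cauchy–Schwarz. ∎

**Lemma A.2 (Many mini-batches).** Suppose that $k^{1/m}\ge8e$. Let $\psi$ be increasing with $\psi(2h)\le2\psi(h)$. For $j\geq 0$, let $X'$ be obtained by redrawing each $X_i$ independently from $\mu$ conditioned on its cube in $\mathcal Q_j$. If $\|d(P_X,P_{X'})\|_{L^2}\lesssim\psi(h_j)$ for all $j$, then $\mathcal E_2(\mu)\lesssim\psi(S^{-1/N})$.

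*Proof.* Let $\mathcal A_j$ classify mini-batches by their numbers of points in the cubes of $\mathcal Q_j$. The pair $(P_X,P_{X'})$ has the same law for an $\mathcal A_j$-copy as for the redrawn mini-batch.

Let $J\geq0$ be maximal with $K_J\le S/(8e)$. For $j\le J$, we have $e(m+K_j)/S\le1/4$, so
$$\frac{|\mathcal A_j|}k\le\frac1k\binom{m+K_j}m\le\Big(\frac{e(m+K_j)}S\Big)^m\le4^{1-m}\,\frac{2emK_j}S\le\frac{K_j}{K_J}.$$
Lemma A.1 gives $\mathcal E_2\lesssim\psi(h_J)\sum_{i\ge0}2^{i(1-N/2)}$. The series converges, and $h_J\asymp S^{-1/N}$. ∎

**Lemma A.3 (Few mini-batches).** Suppose that $k^{1/m}<8e$, so that $\ell\le5m$. There is $J\ge0$ with $K_J\asymp\ell$ that has the following property. For $1\le j\le J$, let $Z_j(X)$ take values in a normed space of dimension at most $K_j$, with $\mathbb E\|Z_j\|^2\le s_j^2$. Put $\eta_j=2^{-(p+1)(J-j)}$. Then there is $X'\sim\mu^{\otimes m}$, coupled with $X$, such that
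$$\mathbb E\|Z_j(X)-Z_j(X')\|\le4\eta_js_j\quad(1\le j\le J),\qquad \mathcal E_2(\mu)\le\mathbb E\,d(P_X,P_{X'})+k^{-1/4}\|\xi_0\|_{L^2}.$$
Here $\xi_0$ is the distance between two independent mini-batches.

*Proof.* First let $J\geq 1$ be arbitrary. By volume comparison, the ball of radius $s_j/\eta_j$ has an $\eta_js_j$-net that contains $0$ and has at most $(3/\eta_j^2)^{K_j}$ points. Round $Z_j$ to this net if it lies in the ball, and to $0$ otherwise. The mean error is at most $\eta_js_j+(\eta_j/s_j)\mathbb E\|Z_j\|^2\le2\eta_js_j$.

The rounded values define a partition $\mathcal A$ with
$$\log|\mathcal A|\le\sum_{j=1}^J K_j\log(3/\eta_j^2)\le C_0K_J,\qquad C_0=C_0(N,p).$$
Choose the largest $J\ge1$ with $C_0K_J\le\frac12\log k$. If none exists, take $J=0$ and $\mathcal A$ trivial. In both cases $K_J\asymp\ell$ and $|\mathcal A|\le\sqrt k$. Let $X'$ be an $\mathcal A$-copy, and apply Lemma A.1 to the trivial partition and $\mathcal A$. ∎

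### A.2 Proof of the upper bound in Theorem 3.1

Let $d=W_p$. By (2), it is enough to bound $\mathcal E_1$ and $\mathcal E_2$.

**One dyadic step:** Let $g(u)=\min\{m^{1/2-1/(2p)}u,\ u^{1/p}\}$, which is increasing and concave. We claim that
$$\mathcal D_{W_p}^m(\mu_n^{j-1},\mu_n^j)\lesssim h_j\,g(\chi_j).\tag{4}$$
If $m\chi_j^2>1$, then $g(\chi_j)=\chi_j^{1/p}$, and (4) follows from (1) and the local coupling.

Suppose that $m\chi_j^2\le1$, and fix the data. Let $f$ be 1-Lipschitz. Let $f_j$ be its conditional expectation under $\mu^{\otimes m}$ given the level-$j$ cube of every coordinate. The density $\Lambda$ of $(\mu_n^j)^{\otimes m}$ with respect to $\mu^{\otimes m}$ is a function of these cubes. Its conditional expectation at level $j-1$ is the density of $(\mu_n^{j-1})^{\otimes m}$. Therefore
$$\int f\,\mathrm d\big[(\mu_n^j)^{\otimes m}-(\mu_n^{j-1})^{\otimes m}\big]=\int(f_j-f_{j-1})(\Lambda-1)\,\mathrm d\mu^{\otimes m},\tag{5}$$
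and $\|\Lambda-1\|_{L^2}^2=(1+\chi_j^2)^m-1\le2m\chi_j^2$.

Condition on the level-$(j-1)$ cubes. Then $f_j$ is a function on a finite product probability space, with mean $f_{j-1}$. Using the same point in each coordinate where two labelings $z,z'$ agree gives
$$|f_j(z)-f_j(z')|\le\sqrt N\,h_{j-1}\big(\mathrm{Ham}(z,z')/m\big)^{1/p},$$
where $\mathrm{Ham}$ is the Hamming distance.

Let $b$ be a median of $f_j$, and let $Z$ be the Hamming distance to $\{f_j\le b\}$. The Efron–Stein inequality gives $\operatorname{Var}Z\le m/2$. Since $\mathbb P(Z=0)\ge1/2$, we have $(\mathbb EZ)^2\le\mathbb EZ^2/2$, and so $\mathbb EZ^2\le m$. By Jensen's inequality,
$$\mathbb E(f_j-b)_+^2\lesssim h_j^2\,(\mathbb EZ^2/m^2)^{1/p}\le h_j^2m^{-1/p}.$$
The negative part is bounded in the same way. Thus $\|f_j-f_{j-1}\|_{L^2}\lesssim h_jm^{-1/(2p)}$, and Cauchy–Schwarz in (5) proves (4).

**Bound on $\mathcal E_1$:** Let $J$ be maximal with $K_J\le n$. Since $W_p(\mu_n^J,\mu_n)\lesssim h_J$, (4) and Jensen's inequality give
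$$\mathcal E_1\lesssim n^{-1/N}+\sum_{j=1}^Jh_j\,g\big(\sqrt{K_j/n}\big).$$

If $p<N/2$, bound the $j$-th term by $n^{-1/(2p)}K_j^{1/(2p)-1/N}$. These bounds increase geometrically, and their sum is $\lesssim n^{-1/N}$.

If $p\ge N/2$, split the sum at $K_*=n/(m\wedge n)$.

- Terms with $K_j\le K_*$ occur only if $m<n$. They are at most $m^{1/2-1/(2p)}n^{-1/2}K_j^{1/2-1/N}$, and their sum is $\lesssim T_1$.
- The other terms are at most $n^{-1/(2p)}K_j^{-a}$. Their sum is $\lesssim T_1$ if $p>N/2$. If $p=N/2$, each bound equals $n^{-1/N}$, and there are $\lesssim\log(2m)$ of them.

**Bound on $\mathcal E_2$:** If $k^{1/m}\ge8e$, Lemma A.2 with $\psi(h)=h$ gives $\mathcal E_2\lesssim S^{-1/N}\le T_2$.

Otherwise, define $Z_j=(P_X(Q)-\mu(Q))_{Q\in\mathcal Q_j}$ for all $j\ge1$, with the $\ell^1$ norm. We may take $s_j=2\min\{1,\sqrt{K_j/m}\}$, and we define $s_0$ by the same formula. Put $\Sigma_i=\sum_{j\ge i}h_j^ps_j$. Summing geometric series shows that
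$$\Sigma_i^{1/p}\lesssim m^{-1/N}(m/K_i)^a\qquad\text{whenever }K_i\lesssim m,$$
with an additional factor at most $\log(2m)$ if $p=N/2$.

Take $J$ and $X'$ from Lemma A.3. By (3) and $K_J\lesssim m$,
$$\mathbb EW_p^p(P_X,P_{X'})\lesssim\sum_{j=1}^J h_j^p\eta_js_j+\Sigma_{J+1}\lesssim\Sigma_J.$$
By (3) and Minkowski's inequality, $\|\xi_0\|_{L^2}\le\|\xi_0^p\|_{L^2}^{1/p}\lesssim\Sigma_0^{1/p}$. Since $K_J\asymp\ell$, $k^{-1/4}\lesssim\ell^{-a}$ and $S\asymp m$, we obtain
$$\mathcal E_2\lesssim m^{-1/N}(m/\ell)^a\lesssim T_2,$$
with the same additional factor if $p=N/2$. ∎

### A.3 Proof of Theorem 3.2(ii) and (iii)

The terms in (2) increase with $p$. It is therefore enough to treat two settings:

- **Setting I:** $d=SW_1$ and $\mu\in\mathcal P$.
- **Setting II:** $d=SW_2$ and $\mu\in\mathcal P_B$.

Let $\rho_\theta$ be the density of $\lambda_\theta$, and let $I_\theta$ be the interior of its support. Then $|I_\theta|\le\sqrt N$ and $\rho_\theta\le\sqrt N$. Write $F_\alpha(\theta,t)=\alpha\{x:\theta\cdot x\le t\}$.

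Brunn's theorem states that $\rho_\theta^{1/(N-1)}$ is concave on $I_\theta$. Hence $\rho_\theta$ is unimodal, and
$$\lambda_\theta(E)\ge\rho_\theta(t)|E|/N\quad\text{for every interval }E\subset I_\theta\text{ with endpoint }t\in I_\theta.\tag{6}$$
The relative isoperimetric inequality in the cube, applied to a half-space, states that
$$\min\{F_\lambda,1-F_\lambda\}^{1-1/N}\lesssim\rho_\theta(t).\tag{7}$$

Let $w=1$ in Setting I and $w=1/\rho_\theta(t)$ in Setting II. Define
$$\|G\|_H^2=\int\!\!\int_{I_\theta}G^2\,w\,\mathrm dt\,\mathrm d\sigma,\qquad\kappa(x,y)=\|F_{\delta_x}-F_{\delta_y}\|_H^2.$$
Thus $\kappa(x,y)$ is the weighted measure of the hyperplanes that separate $x$ from $y$. In particular, $\kappa$ satisfies the triangle inequality.

**Lemma A.4.** The following statements hold in both settings.

(a) If $\pi$ is a finite measure on $\{|x-y|\le h\}$ whose marginals are at most $b\mu$, then $\int\kappa\,\mathrm d\pi\lesssim bh$.

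(b) If $\pi\in\Pi(\alpha,\mu)$ and the pairs $(X_i,Y_i)_{i\le m}$ are i.i.d. with law $\pi$, then
$$\mathbb E\,d(P_X,P_Y)^2\lesssim\|F_\alpha-F_\mu\|_H^2+\frac1m\int\kappa\,\mathrm d\pi.$$

(c) For any coupling $(X,Y)$ of $\mu^{\otimes m}$ with itself,
$$\mathbb E\,d(P_X,P_Y)\lesssim\mathbb E\|F_{P_X}-F_{P_Y}\|_H+m^{-1/2-1/(2N)}.$$

*Proof.* Write $\Delta=F_{P_X}-F_{P_Y}$. In (b), independence gives
$$\mathbb E\|\Delta\|_H^2\le\|F_\alpha-F_\mu\|_H^2+\frac1m\int\kappa\,\mathrm d\pi.\tag{8}$$
In Setting I, we have $\kappa(x,y)\le|x-y|$ and $SW_1=\iint|\Delta|\lesssim\|\Delta\|_H$. All three claims follow, so we now assume Setting II.

For (a), unimodality gives $\rho_\theta\le\rho_\theta(t)$ on at least one side of $t$. A separated pair has one member in the slab of width $h$ on that side. Such pairs therefore have $\pi$-mass at most $2bBh\rho_\theta(t)$. Integrating against $w$ proves (a).

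For (b) and (c), fix $\theta$. Let $F,G$ be the distribution functions of $(P_X)_\theta$ and $\beta=(P_Y)_\theta$. The monotone coupling gives
$$W_2^2\big((P_X)_\theta,\beta\big)=2\iint_{s<t}\big[(F(s)-G(t))_++(G(s)-F(t))_+\big]\,\mathrm ds\,\mathrm dt,$$
with $s,t\in I_\theta$. Define
$$\Gamma(t)=\sup_E\big\{\tfrac12\mu_\theta(E)-\beta(E)\big\}\ge0,$$
where $E$ ranges over the possibly empty intervals $(u,t]$ and $(t,u]$.

We have $F(s)-G(t)=\Delta(s)-\beta((s,t])$. This is nonpositive if $\Delta(s)=0$. By (6), it is always at most
$$|\Delta(s)|+\Gamma(s)-\frac{\rho_\theta(s)(t-s)}{2NB}.$$
Integrate its positive part in $t$. Treat $G(s)-F(t)=-\Delta(t)-\beta((s,t])$ symmetrically. After integrating over $\theta$, we obtain
$$SW_2^2(P_X,P_Y)\lesssim\|\Delta\|_H^2+\|\Gamma\,\mathbf 1_{\Delta\ne0}\|_H^2.\tag{9}$$

We next bound the moments of $\Gamma$. Suppose that $m\Gamma(t)>z\ge1$, take an interval $E$ witnessing this, and put $i=\lfloor m\mu_\theta(E)\rfloor\ge z$. The subinterval of $E$ with endpoint $t$ and mass $i/m$ then contains fewer than $i/2$ projected points of $Y$. For each $i$ and each side of $t$, Chernoff's bound gives this event probability at most $e^{-i/8}$. Summing over $i\ge z$ yields
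$$\mathbb E\,\Gamma(t)^q\le C_q\,m^{-q}\qquad(q\ge1).\tag{10}$$

In (b), $\Delta(t)\ne0$ forces some pair $(X_i,Y_i)$ to be separated. Replacing $Y_i$ by an independent copy changes $\Gamma$ by at most $1/m$. By (10), $\mathbb E[\Gamma^2\mid X_i,Y_i]\lesssim m^{-2}$. A union bound over $i$ gives
$$\mathbb E\big[\Gamma^2\mathbf 1_{\Delta\ne0}\big]\lesssim m^{-1}\pi\{\text{pairs separated at }(\theta,t)\}.$$
Integrate against $w$ and use (8) and (9) to obtain (b).

In (c), $\Delta(t)\neq0$ requires each side of the hyperplane to contain one of the $2m$ points. Hence $\mathbb P(\Delta\ne0)\le2mB\min\{F_\lambda,1-F_\lambda\}$. Hölder's inequality, (7) and (10) give
$$\mathbb E\big[\Gamma^2\mathbf 1_{\Delta\ne0}\big]\le(\mathbb E\Gamma^{2N})^{1/N}\,\mathbb P(\Delta\ne0)^{1-1/N}\lesssim m^{-1-1/N}\rho_\theta(t).$$
Together with (9), this proves (c). ∎

**Bound on $\mathcal E_1$:** Let $J$ be maximal with $K_J\le n$. Let $\pi_j$ be the moving part of the local coupling of $\mu_n^{j-1}$ and $\mu_n^j$. Then
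$$\mathbb E\int\kappa\,\mathrm d\pi_j\lesssim h_j\sqrt{K_j/n}.$$
In Setting I, this holds because $\pi_j$ has mass at most $\chi_j$. In Setting II, the ratios $\mu_n(Q)/\mu(Q)$ at levels $j-1$ and $j$ have mean $1$ and variance at most $BK_j/n$. So the mean measure $\mathbb E\pi_j$ has marginals at most $2\sqrt{BK_j/n}\,\mu$, and Lemma A.4(a) applies to it.

Both $\mu_n^J$ and $\mu_n$ have mean $\mu$. By Lemma A.4(a), their local coupling has expected $\kappa$-cost $\lesssim h_J$. Gluing all these couplings gives $\pi\in\Pi(\mu_n,\mu)$ with
$$\mathbb E\int\kappa\,\mathrm d\pi\lesssim h_J+\sum_{j=1}^Jh_j\sqrt{K_j/n}\lesssim n^{-1/N}.$$
Also, $\mathbb E\|F_{\mu_n}-F_\mu\|_H^2=\frac1{2n}\int\kappa\,\mathrm d\mu^{\otimes2}\lesssim1/n$ by Lemma A.4(a). Lemma A.4(b) now yields
$$\mathcal E_1\lesssim n^{-1/2}+\sqrt{n^{-1/N}/m}.$$

We also have $\mathcal E_1\lesssim n^{-1/N}$. In Setting I, this follows from (1) and Appendix A.2 with $p=1$. In Setting II, we use the inequality of Peyre (2018):
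$$W_2(\mu,\alpha)\le2\sup\Big\{\int f\,\mathrm d(\alpha-\mu):\ f\in C^1,\ \int|\nabla f|^2\,\mathrm d\mu\le1\Big\}.$$
The density of $\mu_n^j-\mu_n^{j-1}$ has $L^2(\lambda)$ norm $\lesssim\chi_j$ and integrates to zero on each cube of $\mathcal Q_{j-1}$. For $f$ as above, the Poincaré inequality on these cubes gives $\int f\,\mathrm d(\mu_n^j-\mu_n^{j-1})\lesssim h_j\chi_j$. Hence $W_2(\mu_n,\mu)\lesssim h_J+\sum_{j=1}^J h_j\chi_j$, and we recover the known estimate
$$\mathbb E\,W_2^2(\mu_n,\mu)\lesssim n^{-2/N}\qquad(\mu\in\mathcal P_B).\tag{11}$$
With (1), this gives the claim. Combining the two bounds,
$$\mathcal E_1\lesssim n^{-1/2}+\omega(n^{-1/N}).\tag{12}$$

**Bound on $\mathcal E_2$:** Redraw every point within its cube of $\mathcal Q_j$. The resulting distance is always $\lesssim h_j$. Its mean square is $\lesssim h_j/m$, by Lemma A.4(a) and (b) with $\alpha=\mu$. If $k^{1/m}\ge8e$, Lemma A.2 with $\psi=\omega$ therefore gives $\mathcal E_2\lesssim\omega(S^{-1/N})\lesssim\omega(M^{-1/N})$.

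Suppose that $k^{1/m}<8e$. Let $\Phi=F_{\delta_{X_1}}-F_\mu$, and let $\Phi_j$ be its conditional mean given the level-$j$ cube of $X_1$. Lemma A.4(a) gives $\mathbb E\|\Phi-\Phi_j\|_H^2\lesssim h_j$.

The vector $Z_j=F_{(P_X)^j}-F_{(P_X)^{j-1}}$ is an average of $m$ independent copies of $\Phi_j-\Phi_{j-1}$. That increment is centered and takes at most $K_j$ values. Thus $Z_j$ lies in a fixed space of dimension at most $K_j$, and $\mathbb E\|Z_j\|_H^2\lesssim h_j/m$. In the same way, $\mathbb E\|F_{P_X}-F_{(P_X)^j}\|_H^2\lesssim h_j/m$.

With $J$ and $X'$ from Lemma A.3, telescoping gives
$$\mathbb E\|F_{P_X}-F_{P_{X'}}\|_H\lesssim\sqrt{h_J/m}+\sum_{j=1}^J\eta_j\sqrt{h_j/m}\lesssim\sqrt{h_J/m}.$$
Since $m^{-1/N}\lesssim h_J$, Lemma A.4(c) gives the same bound for $\mathbb E\,d(P_X,P_{X'})$. Redrawing at level $0$ shows that $\|\xi_0\|_{L^2}\lesssim m^{-1/2}$. Since $M\asymp\ell\lesssim m$, Lemma A.3 yields
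$$\mathcal E_2\lesssim m^{-1/2}\big(\ell^{-1/(2N)}+k^{-1/4}\big)\lesssim\omega(M^{-1/N}).$$
Together with (2) and (12), this completes the proof. ∎

### A.4 Proof of the lower bounds

Take $\nu=\mu$, so that $R_d(\mu,\mu)$ is the expected loss. Put
$$V_1=\mathbb E\,\mathcal D_d^m(\mu_n,\nu_n),\qquad V_2=\mathbb E\,\mathcal W_d\big(\mu^{\otimes m},L_k(\nu_n)\big).$$
Convexity and the triangle inequality give
$$R_d(\mu,\mu)\ge V_1,\qquad R_d(\mu,\mu)\ge V_2-\mathcal E_1(\mu).\tag{13}$$
We need $V_2$ only for finite $k$.

In *Experiment $i$*, we generate the two laws in the definition of $V_i$ and then draw $(X,Y)$ from an optimal plan between them. The plan can be chosen measurably (Villani, 2009, Corollary 5.22), and $V_i=\mathbb E\,d(P_X,P_Y)$. In Experiment 2, $X\sim\mu^{\otimes m}$ is independent of the list $Y^{(1)},\dots,Y^{(k)}$, and $Y$ belongs to this list.

We use four elementary inequalities. On any measure space, Hölder's inequality gives
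$$\int|G|\ge\Big(\int G^2\Big)^{3/2}\Big(\int G^4\Big)^{-1/2}.\tag{14}$$
If $X\sim\alpha^{\otimes m}$, $0\le f\le1$ and $b=\alpha(f)$, expanding the fourth power gives
$$\mathbb E|(P_X-\alpha)f|^4\le3b^2/m^2+b/m^3.\tag{15}$$
If $X\sim\mu^{\otimes m}$ is independent of functions $f_1,\dots,f_k$ with $|f_i|\le b$, Hoeffding's lemma gives
$$\mathbb E\max_i(P_X-\mu)f_i\le b\sqrt{2\ell/m}.\tag{16}$$
Finally, with the convention $\operatorname{sgn}0=1$,
$$2|u-u'|\ge|u|-u\operatorname{sgn}u'.\tag{17}$$

**Lemma A.5.** Let $\mu=\lambda$, and let $r$ be the distance from a uniformly chosen coordinate of $X$ to $\{Y_1,\dots,Y_m\}$. Then
$$\mathbb E\log_+(r/\varepsilon)\ge\frac1{N+1}$$
for some $\varepsilon\asymp n^{-1/N}$ in Experiment 1, and for some $\varepsilon\asymp S^{-1/N}$ in Experiment 2.

*Proof.* In Experiment 1, the chosen point has law $\mu_n$ given the data. Its distance to the support of $\nu_n$ is thus distributed as the distance from a uniform point to $n$ independent uniform points. By a union bound, $\mathbb P(r>e\varepsilon)\ge1/2$ when $\varepsilon$ is a small multiple of $n^{-1/N}$.

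In Experiment 2, put $g_y(x)=\min\{1,(\varepsilon/\min_i|x-y_i|)^{N+1}\}$. Then $\lambda(g_y)\le C_1m\varepsilon^N$ with $C_1=C_1(N)$. Choose $\varepsilon^N=1/(eC_1S)$. Since $X$ is independent of the list,
$$\mathbb E\prod_{i=1}^mg_Y(X_i)\le\sum_{l=1}^k\mathbb E\prod_{i=1}^mg_{Y^{(l)}}(X_i)\le k(C_1m\varepsilon^N)^m=e^{-m}.$$
Jensen's inequality gives $-(N+1)m\,\mathbb E\log_+(r/\varepsilon)\le-m$. ∎

**Lower bound in Theorem 3.1:** For $\mu=\lambda$, we have $V_i\ge\mathbb E\,W_1(P_X,P_Y)\ge\mathbb Er$. Lemma A.5 gives
$$V_1\gtrsim n^{-1/N},\qquad V_2\gtrsim S^{-1/N}.\tag{18}$$
For $p=1$, we know that $\mathcal E_1\lesssim n^{-1/N}$. So (13) yields $R_{W_1}(\lambda,\lambda)\gtrsim n^{-1/N}+S^{-1/N}$. Since $R_{W_p}(\lambda,\lambda)$ increases with $p$, this settles the case $p\le N/2$.

Let $p>N/2$. Since $\mathcal E_1\lesssim T_1$ for every $\mu$, by (13) it suffices to find one measure with $V_1\gtrsim T_1$ and one with $V_2\gtrsim T_2$.

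Let $\mu$ be uniform on the centers of the $K=K_j$ cubes of some level $j\ge1$. Measures on these centers satisfy
$$W_p(\alpha,\beta)\gtrsim K^{-1/N}\|\alpha-\beta\|_1^{1/p}.\tag{19}$$
Suppose that $K\le2^Ns$, and let $\mu_s$ be the empirical measure of $s$ draws. Applying (14) and (15) to each center, and Cauchy–Schwarz to the sum, gives
$$\mathbb E\|\mu_s-\mu\|_1\ge c_1\sqrt{K/s},\qquad\mathbb E\|\mu_s-\mu\|_1^2\le K/s,\tag{20}$$
with $c_1=c_1(N)>0$. We also use the Paley–Zygmund inequality in this form: if $Z\ge0$, $\mathbb EZ\gtrsim z$ and $\mathbb EZ^2\lesssim z^2$, then $\mathbb EZ^{1/p}\gtrsim z^{1/p}$.

*Experiment 1.* Take the least $j\ge1$ with $K\ge n/(m\wedge n)$. Let $A$ be the set of centers where $\mu_n>\nu_n$. Put $\delta=\frac12\|\mu_n-\nu_n\|_1$ and $Z=|P_X(A)-P_Y(A)|$.

Given the data, $P_X(A)-P_Y(A)$ has mean $\delta$ and variance at most $1/m$, whatever the coupling. By Jensen's inequality and (20),
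$$\mathbb EZ\ge\mathbb E\delta\gtrsim\sqrt{K/n},\qquad\mathbb EZ^2\le\mathbb E\delta^2+1/m\lesssim K/n.$$
By (19), $V_1\gtrsim K^{-1/N}(K/n)^{1/(2p)}\asymp T_1$.

*Experiment 2.* Let $c_0=\min\{1,c_1^2/8\}$. If $\ell\ge c_0m$, then $T_2\lesssim S^{-1/N}$, and (18) suffices. Otherwise take the least $j\ge1$ with $K\ge\ell/c_0$, so that $K\le2^Nm$. Define
$$Z=\|P_X-\mu\|_1-\max_{l\le k}\big\langle P_X-\mu,\ \operatorname{sgn}(P_{Y^{(l)}}-\mu)\big\rangle.$$
Then $0\le Z\le2\|P_X-\mu\|_1$, and (17) gives $Z\le2\|P_X-P_Y\|_1$. By (16) and (20), $\mathbb EZ\ge\frac12c_1\sqrt{K/m}$ and $\mathbb EZ^2\le4K/m$. Therefore $V_2\gtrsim K^{-1/N}(K/m)^{1/(2p)}\gtrsim T_2$. ∎

**Proof of Theorem 3.2(i):** By monotonicity, we may take $d=SW_1$. Let $\mu=\lambda$. The distance $SW_1$ dominates a constant times the distance between the means. So $V_1$ is at least a constant times the expected distance between the two sample means, and $V_1\gtrsim n^{-1/2}$. If $m>n$, then $T\le2n^{-1/2}$ and we are done. Assume from now on that $m\le n$.

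Fix a nonzero smooth function $0\le\varphi\le1$ supported in the ball of radius $1/2$ about the origin. For $h>0$ and a signed measure $\zeta$, put $U_\zeta(z)=\int\varphi((z-x)/h)\,\mathrm d\zeta(x)$. Define
$$\tau(h)=mh^{-N}\,\mathbb E\int_{\mathbb R^N}U_{P_X-P_Y}^2\,\mathrm dz.$$

**Lemma A.6.** In Experiment $i\in\{1,2\}$, we have $V_i\gtrsim\tau(h)^{3/2}\,\omega(h)$ for every $h>0$.

*Proof.* Let $\zeta=P_X-P_Y$, $f_{\theta,t}(x)=e^{-|t-\theta\cdot x|/h}$ and $G(\theta,t)=\zeta(f_{\theta,t})$. Integrals of $G$ below are over $t\in\mathbb R$ and $\theta\sim\sigma$.

*First moment.* The function $G(\theta,\cdot)$ is the convolution of $F_{P_X}-F_{P_Y}$ with the derivative of $e^{-|t|/h}$. That derivative has $L^1$ norm $2$, so $\mathbb E\iint|G|\le2V_i$.

*Second moment.* Plancherel's theorem in $t$ and polar coordinates give
$$\iint G^2=c_Nh^{N+1}\int_{\mathbb R^N}\frac{|\widehat\zeta(\xi)|^2\,\mathrm d\xi}{|h\xi|^{N-1}(1+|h\xi|^2)^2}\gtrsim h^{N+1}\int|\widehat\varphi(h\xi)\,\widehat\zeta(\xi)|^2\,\mathrm d\xi\asymp h^{1-N}\int U_\zeta^2.$$
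The inequality holds because $\widehat\varphi$ is a Schwartz function. Thus $\mathbb E\iint G^2\gtrsim\tau(h)\,h/m$.

*Fourth moment.* Let $b=\lambda(f_{\theta,t})$. Marginally, each of $X$ and $Y$ is drawn either from $\lambda$ or from an $n$-sample of $\lambda$. In the first case we apply (15). In the second case we apply (15) to both sampling stages, using $\mathbb E\,\mu_n(f_{\theta,t})^2\le b^2+b/n$ and $m\le n$. Whatever the coupling, this gives
$$\mathbb E\,G^4\lesssim b^2/m^2+b/m^3.$$
Since $b\lesssim h$ and $\int b\,\mathrm dt=2h$, we get $\mathbb E\iint G^4\lesssim h^2/m^2+h/m^3$.

Applying (14) to the measure $\mathbb P\otimes\sigma\otimes\mathrm dt$ gives
$$V_i\gtrsim\tau(h)^{3/2}\,\frac{h}{1+\sqrt{mh}}\asymp\tau(h)^{3/2}\,\omega(h).\qquad∎$$

We now bound $\tau$ from below. Call $X_j$ *isolated* if it is farther than $h$ from every point of $Y$. On the union of the balls of radius $h/2$ around the isolated points, $U_{P_Y}$ vanishes. Since $\varphi\ge0$,
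$$U_{P_X-P_Y}(z)^2\ge m^{-2}\sum_{j\text{ isolated}}\varphi((z-X_j)/h)^2\qquad\text{for all }z.$$
Integrating gives $\tau(h)\gtrsim\mathbb P(r>h)$. By Lemma A.6, $\mathbb P(r>h)\lesssim(V_i/\omega(h))^{2/3}$.

For $h\ge\varepsilon$, we have $\omega(h)\ge\sqrt{h/\varepsilon}\,\omega(\varepsilon)$. Lemma A.5 therefore yields
$$\frac1{N+1}\le\int_\varepsilon^\infty\mathbb P(r>h)\,\frac{\mathrm dh}h\lesssim\Big(\frac{V_i}{\omega(\varepsilon)}\Big)^{2/3}.$$
Consequently,
$$V_1\gtrsim\omega(n^{-1/N}),\qquad V_2\gtrsim\omega(S^{-1/N}).\tag{21}$$

It remains to replace $S$ by $M$. Let $c_0\in(0,2^{-N}]$ be a small constant, chosen below. If $\ell\ge c_0m$, then $M\gtrsim S$ and there is nothing to prove. Otherwise set $h^N=c_0/\ell$, so that $h\le1/2$ and $mh^N\ge1$.

Work in Experiment 2, with $\Omega=[1/4,3/4]^N$ and $U=U_{P_X-\lambda}$. For $z\in\Omega$, the function $\varphi((z-\cdot)/h)$ is supported in $\mathcal X$. Since $(\int\varphi)^2\le\int\varphi^2$, a variance computation and (15) give
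$$\mathbb E\,U(z)^2\ge\frac{h^N(1-h^N)}m\int\varphi^2,\qquad\mathbb E\,U(z)^4\le\frac{4h^{2N}}{m^2}.$$
By (14), $\mathbb E\int_\Omega|U|\ge c_2\sqrt{h^N/m}$, where $c_2>0$ does not depend on $c_0$.

Let $s_l=\operatorname{sgn}U_{P_{Y^{(l)}}-\lambda}$. Then $\int_\Omega Us_l=(P_X-\lambda)f_l$, where $f_l(x)=\int_\Omega s_l(z)\varphi((z-x)/h)\,\mathrm dz$ satisfies $|f_l|\le h^N$. By (16) and (17),
$$2\,\mathbb E\int_\Omega|U_{P_X-P_Y}|\ge\mathbb E\int_\Omega|U|-\mathbb E\max_l\int_\Omega Us_l\ge\big(c_2-\sqrt{2c_0}\big)\sqrt{h^N/m}.$$
Choose $c_0\le c_2^2/8$. Cauchy–Schwarz gives $\tau(h)\gtrsim1$. Since $M\asymp\ell$ in this range, Lemma A.6 gives $V_2\gtrsim\omega(h)\asymp\omega(M^{-1/N})$.

We have shown that $V_1\gtrsim n^{-1/2}+\omega(n^{-1/N})$, which by (12) is $\gtrsim\mathcal E_1(\lambda)$. Hence (13) gives $R_{SW_1}(\lambda,\lambda)\gtrsim V_1+V_2\gtrsim T$. ∎

### A.5 Proof of Corollary 3.3

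For fixed $m$, we have $M\asymp k^{1/m}$ and $\omega(h)\asymp h$ on $(0,1]$. The lower bounds follow from Theorem 3.1 and Theorem 3.2(i). The upper bounds follow from (2) and Appendix A.2, because $SW_p\le W_p$.

For the last claim, let $\mu=\nu=\lambda$ and $Z=\mathcal D^m_{SW_1}(\mu_n,\nu_n)$. Theorem 3.2(i) with $k=\infty$ gives $\mathbb EZ\gtrsim n^{-1/N}$. By (1) and (11), $\mathbb EZ^2\lesssim n^{-2/N}$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge cn^{-1/N})\ge c$, and $\widehat{\mathcal D}^{\infty,m}_{SW_p}(\mu_n,\nu_n)\ge Z$. ∎
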